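\documentclass[twocolumn, prl, aps, floats]{revtex4}
\usepackage{amsmath,amssymb,tabularx}
\def\E{\mathbb{E}}
\def\Pb{P_{\mathrm{bulk}}}
\newcommand{\head}[1]{\par\medskip\noindent{\sf\textbf{#1}}\par\nobreak\noindent\ignorespaces}

\begin{document}

\title{Occam's razor in deep-layered machines follows from a maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Stacking layers of random Boolean functions produces a preference for simple outputs.
Fink showed that this preference grows with each layer, and that at width $k$ and depths
of order $2^k$ a typical output of Kolmogorov complexity $K$ has probability $2^{-K+O(k)}$.
We prove the first result by a short induction that uses only $(x+y)^2=x^2+2xy+y^2$
and the sign of a covariance.
We then deduce the second from the first.
Neither total positivity nor spectral theory is needed.
\end{abstract}

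\maketitle

\noindent
When the parameters of a complicated system are chosen at random,
its behavior often has a short description.
This simplicity bias has been measured in RNA folding, self-assembly and
neural networks \cite{Dingle2018, Johnston2022, Mingard2025}.
Layered networks of Boolean functions \cite{Mozeika2020} offer a setting in which it can be proved.

Fink \cite{FinkOccam} considered a machine of width $k$ and depth $n$ whose nodes are
independent, uniformly random Boolean functions of the preceding layer.
His result has two parts.
For every $k$, each new layer strictly strengthens the bias.
For large $k$ and $n$ of order $2^k$, almost every output $F$ of each Hamming weight satisfies
\begin{equation*}
    \Pr(F)=2^{-K(F)+O(k)},
\end{equation*}
where $K$ is Kolmogorov complexity.

To prove the first part, Fink folds the transition matrix, rewrites it with hyperbolic cosines,
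and shows by differentiation that it is totally positive of order two.
After checking the first layer separately, he applies the theorem that such matrices
preserve likelihood-ratio order \cite{Karlin1968}.
For the second part he takes the shape of the leading transient eigenvector,
and the convergence to it, from a companion paper \cite{FinkExact}.
We know of no other proof.

Here we compare three consecutive Hamming weights instead of two.
This removes the fold, and with it the hyperbolic functions, the calculus and the
preservation theorem.
What remains is a discrete maximum principle.
The first part then replaces the eigenvector in the second, because a ratio that is
monotone in depth can be bounded by summing over depths.
Every step is proved below, starting from the definition of the machine.

\head{Input-output map}
Fix $k\geq1$ and write $\ell=2^k$, $m=\ell/2$ and $\lambda=1-1/\ell$.
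The $k$ nodes of a layer together form a uniformly random map from the
$\ell$-element set $\{0,1\}^k$ to itself.
The output at depth $n$ is therefore
\begin{equation*}
    F_n=g\circ f_1\circ\cdots\circ f_n,
\end{equation*}
where the layers $f_t$ and the top node $g:\{0,1\}^k\to\{0,1\}$ are independent and uniform.
Let $W_n$ be the Hamming weight of $F_n$, that is, the number of arguments it sends to 1.
For $0\leq j\leq\ell$, put
\begin{equation*}
    x_j=j/\ell,\qquad y_j=1-x_j,\qquad u_j=x_jy_j .
\end{equation*}

Each entry in the truth table of $F_{n+1}=F_n\circ f_{n+1}$ is a copy of an independently
chosen entry of $F_n$.
So if $F_n$ has weight $j$, the entries of $F_{n+1}$ are independent bits with mean $x_j$.
It follows that all functions of weight $w$ have the same probability $p_w(n)$.
Writing $q_w(n)=\binom{\ell}{w}p_w(n)$ for the distribution of $W_n$, we have
\begin{equation}
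    p_w(n+1)=\sum_{j=0}^{\ell}q_j(n)\,x_j^{w}y_j^{\ell-w},
    \quad p_w(0)=2^{-\ell},
    \label{Rec}
\end{equation}
with $0^0=1$.
The term $j=m$ shows that every $p_w(n)$ is positive,
and negating $g$ shows that $p_w(n)=p_{\ell-w}(n)$.
This recursion was obtained for the machine in \cite{FinkExact}.
It is also the Wright--Fisher model of genetic drift \cite{Fisher1930, Wright1931}.

\head{Simplicity bias}
As in \cite{FinkOccam}, the effective complexity of weight $w$ is $K_w=\log_2\binom{\ell}{w}$,
which increases strictly on $0\leq w\leq m$.
A truth table is determined by $k$, its weight, and its rank among tables of that weight,
so $K(F)\leq K_w+O(k)$.
Call $F$ \emph{typical} if $K(F)\geq K_w-k$, so that
\begin{equation}
    K(F)=K_w+O(k).
    \label{Typical}
\end{equation}
Fewer than $2^{K_w-k+1}$ programs are shorter than $K_w-k$.
Hence all but a fraction $2^{1-k}$ of the functions of each weight are typical.

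Adding a layer multiplies the probability of a function of weight $w$ by the growth factor
\begin{equation*}
    R_w(n)=\frac{p_w(n+1)}{p_w(n)}=\frac{q_w(n+1)}{q_w(n)}=R_{\ell-w}(n).
\end{equation*}
The following theorem is established in the {\it Proof} section.

\smallskip\noindent
{\bf Theorem.}
{\it Let $k\geq1$. For every $n\geq0$,
\begin{equation}
    R_0(n)>R_1(n)>\cdots>R_m(n).
    \label{Main}
\end{equation}
For every $n\geq1$ and $0<w<\ell$,}
\begin{equation}
    \frac{e^{-2\ell/n}}{2\ell^4}\;\leq\;\frac{q_w(n)}{\lambda^n}\;\leq\;\ell .
    \label{Flat}
\end{equation}

Equation (\ref{Main}) says that, for $0\leq w<m$,
\begin{equation*}
    \frac{q_{w+1}(n+1)}{q_w(n+1)}<\frac{q_{w+1}(n)}{q_w(n)} .
\end{equation*}
This is the central inequality of \cite{FinkOccam}.
It is stated there with weights $w$ and $\ell-w$ merged,
which multiplies both sides by the same constant.
Now consider the simplicity-bias exponent
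\begin{equation*}
    \alpha(w,n)=\frac{\log_2p_w(n)-\log_2p_{w+1}(n)}{K_{w+1}-K_w}.
\end{equation*}
Its numerator starts at zero, and each layer adds $\log_2(R_w/R_{w+1})>0$ to it.
Therefore
\begin{equation*}
    0=\alpha(w,0)<\alpha(w,1)<\alpha(w,2)<\cdots
\end{equation*}
for $0\leq w<m$.
The bias is present after one layer and grows strictly from then on.

Equation (\ref{Flat}) gives the form of the bias.
Since $p_w=2^{-K_w}q_w$, eq.~(\ref{Typical}) shows that
\begin{equation*}
    \Pr(F_n=F)=\lambda^n\,2^{-K(F)+O(k+\ell/n)}
\end{equation*}
for every typical nonconstant $F$ and every $n\geq1$.
The implied constant depends only on the universal computer.
As $\lambda^n=e^{-n/\ell+O(n/\ell^2)}$, we obtain Fink's law
\begin{equation}
    \Pr(F_n=F)=e^{-n/\ell}\,2^{-K(F)+O(k)}
    \label{Law}
\end{equation}
uniformly for $\ell/k\leq n\leq k\ell^2$.
For large $k$, this range contains all depths of order $2^k$.

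\head{Distribution of complexity}
Let $Q_i(n)$ be the probability that the output has effective complexity at most $K_i$,
where $0\leq i<m$.
By eq.~(\ref{Main}), every weight counted by $Q_i$ has a larger growth factor than every
weight that is not.
So the odds $Q_i/(1-Q_i)$ increase with $n$, and
\begin{equation*}
    Q_i(n+1)>Q_i(n).
\end{equation*}
Each layer thus moves the whole distribution of effective complexity downward.

To describe its limit, call the nonconstant outputs the bulk,
and let $\Pb(n)=1-2q_0(n)$.
Suppose that $n/\ell\to\infty$ and $n/\ell^2\to0$.
Then, for $0\leq z\leq1$,
\begin{equation}
\begin{gathered}
    \Pb(n)\sim\tfrac32\,e^{-n/\ell},\\
    \Pr(W_n\leq z\ell\mid\text{bulk})\to z .
\end{gathered}
    \label{Uniform}
\end{equation}
In particular, at depth $n=\tau\ell$ the errors vanish when $k\to\infty$ and then $\tau\to\infty$.
This flat limit is classical in genetics \cite{Fisher1930, Wright1931, Kimura1955}.
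The theorem does not depend on it, but we derive it at the end for completeness.

Let $H_2$ be the binary entropy, with inverse taken on $[0,\frac12]$.
Given its weight, the output is typical with probability at least $1-2^{1-k}$.
Also $K_w=\ell H_2(w/\ell)+O(k)$, by Stirling's formula.
So eq.~(\ref{Uniform}) yields, for $0<\kappa<1$,
\begin{equation*}
    \Pr\big(K(F_n)\leq\kappa\ell\mid\text{bulk}\big)\to2H_2^{-1}(\kappa),
\end{equation*}
which is the limiting complexity distribution of \cite{FinkOccam}.

\head{Discussion}
Why are three weights easier than two?
Comparing two consecutive weights amounts to hiding one entry of the truth table
and asking whether it is 1.
The answer is an average of $x$.
This is not invariant under negating the output, so the terms must be paired up before
they can be ordered, and the pairing produces the hyperbolic cosines.

Comparing three weights amounts to hiding two entries and asking whether they differ.
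The answer is an average of $2xy$, which is already invariant and ranks the weights
exactly as effective complexity does.
No property of the transition matrix is left to verify.
The induction also shows that, whatever the rest of the truth table,
each layer makes two hidden entries more likely to agree.
Table~\ref{Compare} sets the two proofs side by side.

Our tools are old ones.
Chebyshev's covariance inequality is a standard device for handling monotone
likelihood ratios, as in \cite{PeresWinkler2013}.
Equation (\ref{Het}) below is the decay of heterozygosity \cite{Wright1931},
and eq.~(\ref{Dual}) is the usual duality between gene frequencies and ancestral lines.
The use of $(r-1)/(r+1)$ to control the number of such lines is due to Kingman \cite{Kingman1982}.
What we add is the three-weight induction, and the passage from
eq.~(\ref{Main}) to eq.~(\ref{Flat}).

As in \cite{FinkOccam}, the law (\ref{Law}) concerns almost all functions of each weight.
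It cannot hold for all of them: parity has complexity $O(\log k)$
but probability $p_m(n)\leq2^{-\ell}$.
The approximate flatness of the bulk invoked in \cite{FinkOccam} is proved here in the
two senses in which it is used, namely at each weight up to a factor $2^{O(k)}$,
and in distribution with the exact constant.

\begin{table*}[t]
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}lll}
\emph{Step} & \emph{Fink} \cite{FinkOccam} & \emph{This work} \\
Preparation & Folded matrix, cosh form, minors by differentiation & $x^2+2xy+y^2=1$ \\
First layer & Termwise monotonicity of a cosh sum & $xy\leq1/4$ \\
Later layers & Preservation theorem for total positivity \cite{Karlin1968} & Maximum principle, sign of a covariance \\
$2^{-K}$ law & Eigenvector asymptotics from \cite{FinkExact} & Monotonicity and level crossing
\end{tabular*}
\caption{\textbf{Ingredients of the two proofs.}
The first three rows concern eq.~(\ref{Main}), and the last concerns eq.~(\ref{Law}).}
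\label{Compare}
\end{table*}

\head{Proof}
{\it Every layer strengthens the bias.}
For $0<w<\ell$, let
\begin{equation*}
    h_w(n)=\frac{p_w(n)}{p_{w-1}(n)+2p_w(n)+p_{w+1}(n)} .
\end{equation*}
Substituting eq.~(\ref{Rec}) and using $y_j^2+2x_jy_j+x_j^2=1$ gives
\begin{equation*}
    h_w(n+1)=\langle u\rangle,
\end{equation*}
where $\langle\cdot\rangle$ averages over $j$ with masses proportional to
$q_j(n)\,x_j^{w-1}y_j^{\ell-w-1}$.
At least two values of $u$ have positive mass:
take $j=1,m$ if $\ell>2$, and $j=0,1$ if $\ell=2$.
Since $u\leq\frac14$, we get $h_w(1)<\frac14=h_w(0)$.

Suppose that $h_w(n+1)<h_w(n)$ for all $0<w<\ell$.
Cross-multiplying, with everything evaluated at depth $n$,
\begin{equation*}
    R_w<\frac{p_{w-1}R_{w-1}+2p_wR_w+p_{w+1}R_{w+1}}{p_{w-1}+2p_w+p_{w+1}} .
\end{equation*}
So each such $R_w$ has a strictly larger neighbor.
Both neighbors of $R_m$ equal $R_{m-1}$, whence $R_{m-1}>R_m$.
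The larger neighbor of $R_{m-1}$ must then be $R_{m-2}$, and so on down to $R_0$.
This is eq.~(\ref{Main}) at depth $n$.

In other words, $R_j(n)$ is a strictly decreasing function of $u_j$.
The next layer multiplies the $j$th mass by $R_j(n)$, so
\begin{equation*}
    h_w(n+2)=\frac{\langle uR\rangle}{\langle R\rangle}<\langle u\rangle=h_w(n+1).
\end{equation*}
Indeed, $\langle uR\rangle-\langle u\rangle\langle R\rangle$ is half the average of
$(u_i-u_j)(R_i-R_j)$ over independent $i$ and $j$,
and this product is negative whenever $u_i\neq u_j$.
The induction closes, and eq.~(\ref{Main}) holds for all $n$.
\hfill$\square$

\smallskip
This completes the proof of every finite-width result of \cite{FinkOccam}.
The remainder replaces what that paper imports from \cite{FinkExact}.

\smallskip\noindent
{\it Constant outputs.}
We first show that, for $n\geq1$,
\begin{equation}
    q_0(n)\geq\tfrac12e^{-2\ell/n},
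    \qquad
    \Pb(n)\leq\tfrac32\big(\tfrac{\ell}{\ell+1}\big)^{n}.
    \label{Const}
\end{equation}
For $r\geq1$, let
\begin{equation*}
    \chi_r(x)=1-x^r-(1-x)^r,
    \quad
    \phi(r)=\int_0^1\!\chi_r=\frac{r-1}{r+1}.
\end{equation*}
Label $\ell$ points with independent bits of mean $x$, and draw $r$ of the points
uniformly with replacement.
Let $S_r$ be the number of distinct points drawn.
Computing in two ways the probability that the drawn labels are not all equal,
\begin{equation}
    \E\,\chi_{S_r}(x)=\sum_{j=0}^{\ell}\binom{\ell}{j}x^j(1-x)^{\ell-j}\chi_r(x_j).
    \label{Dual}
\end{equation}
Integrating over $x$ gives
\begin{equation*}
    \E\,\phi(S_r)=\frac1{\ell+1}\sum_{j=0}^{\ell}\chi_r(x_j)\leq\frac{\ell}{\ell+1}\,\phi(r),
\end{equation*}
because $\chi_r$ is concave and vanishes at 0 and 1,
so the trapezoid sum $\frac1\ell\sum_j\chi_r(x_j)$ is at most its integral.

Let $N$ be the size of the image of $f_1\circ\cdots\circ f_n$.
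Each successive map turns an image of size $r$ into one whose size is distributed as $S_r$.
Hence
\begin{equation*}
    \E\,\phi(N)\leq\Big(\frac{\ell}{\ell+1}\Big)^{n}\leq\frac{\ell}{\ell+n}.
\end{equation*}
Given $N$, the top node makes the output constant with probability
$2^{1-N}\geq e^{1-N}=\psi(\phi(N))$, where $\psi(s)=e^{-2s/(1-s)}$.
This function is decreasing and convex on $[0,1)$, as $\psi''=4s\psi/(1-s)^4$.
Jensen's inequality now gives $2q_0(n)\geq\psi\big(\ell/(\ell+n)\big)=e^{-2\ell/n}$.
The second bound in eq.~(\ref{Const}) follows from $1-2^{1-N}\leq\frac32\phi(N)$.
This is an equality for $N\leq3$, reads $\frac78\leq\frac9{10}$ for $N=4$,
and has right side at least 1 for $N\geq5$.

\smallskip\noindent
{\it The scaling law.}
Set $W_{-1}=m$.
For every $t\geq0$, given $W_{t-1}=j$, the weight $W_t$ is binomial with parameters
$\ell$ and $x_j$.
By the binomial variance, $u_{W_t}$ then has mean $\lambda u_j$, so
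\begin{equation}
    \sum_{v=1}^{\ell-1}q_v(t)\,u_v=\frac{\lambda^{t+1}}4 .
    \label{Het}
\end{equation}
Since $u_v\geq\lambda/\ell$ in this sum, $q_v(t)\leq\ell\lambda^t/4$,
which gives the upper bound in eq.~(\ref{Flat}).
Since $u_v\leq\frac14$, some $0<v<\ell$ has $q_v(n)\geq\lambda^{n+1}/(\ell-1)=\lambda^n/\ell$.
Fix this $v$.
Summing the upper bound over $0\leq t\leq n$ and over $t>n$,
\begin{equation}
    \sum_{t\leq n}q_v(t)\leq\frac{\ell^2}4,
    \qquad
    \sum_{t>n}q_v(t)\leq\frac{\ell^2\lambda^{n+1}}4 .
    \label{Above}
\end{equation}

By symmetry we may take $0<w\leq m$.
Say that step $t$ \emph{passes} $w$ if $w$ lies between $W_{t-1}$ and $W_t$, inclusive.
Given $W_{t-1}=j$, the binomial probabilities do not increase as we move away from
their mode $j$.
So no outcome that passes $w$ is more likely than $w$ itself.
There are at most $\ell+1\leq2\ell$ outcomes,
and therefore step $t$ passes $w$ with probability at most $2\ell\,q_w(t)$.

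If $W_n=0$, some step $t\leq n$ has passed $w$.
For later steps, note that the weight is a bounded martingale
which is eventually absorbed, by eq.~(\ref{Const}).
From $W_n=j$ it ends at $\ell$ with probability $x_j$, and at 0 with probability $y_j$.
One of these endings forces a step $t>n$ to pass $w$,
and each has probability at least $u_j$.
The union bound, with eqs.~(\ref{Const}) and (\ref{Het}), gives
\begin{equation}
    \sum_{t\leq n}q_w(t)\geq\frac{e^{-2\ell/n}}{4\ell},
    \qquad
    \sum_{t>n}q_w(t)\geq\frac{\lambda^{n+1}}{8\ell}.
    \label{Below}
\end{equation}

By eq.~(\ref{Main}), the ratio $q_w(t)/q_v(t)$ is monotone in $t$.
If it is nondecreasing, its value at $n$ is at least the ratio of the sums over $t\leq n$.
If it is nonincreasing, its value at $n$ is at least the ratio of the sums over $t>n$.
In either case, eqs.~(\ref{Above}) and (\ref{Below}) give
\begin{equation*}
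    q_w(n)\geq\frac{e^{-2\ell/n}}{2\ell^3}\,q_v(n)\geq\frac{e^{-2\ell/n}}{2\ell^4}\,\lambda^n .
\end{equation*}
This proves eq.~(\ref{Flat}) and completes the theorem.
\hfill$\square$

\smallskip\noindent
{\it The flat limit.}
We obtain eq.~(\ref{Uniform}) from moments.
Let $D_r(n)=\lambda^{-n-1}\,\E\,\chi_r(W_n/\ell)$.
Equation (\ref{Het}) says that $D_2=\frac12$,
and the union bound $\chi_r\leq(r-1)\chi_2$ gives $0\leq D_r\leq r$.
Fix $r\geq3$, put $c=\binom r2$, and take $\ell\geq c$.
Up to errors $O_r(\ell^{-2})$, the count $S_r$ equals $r-1$ with probability $c/\ell$
and equals $r$ otherwise.
Averaging eq.~(\ref{Dual}) over $x=W_n/\ell$ therefore gives
\begin{equation*}
\begin{split}
    D_r(n+1)={}&\Big(1-\frac{c-1}{\ell}\Big)D_r(n)\\
    &+\frac c\ell\,D_{r-1}(n)+O_r(\ell^{-2}).
\end{split}
\end{equation*}
Now $(c-1)\phi(r)=c\,\phi(r-1)$ and $c-1\geq2$.
So the errors $\epsilon_r=|D_r-\frac32\phi(r)|$ satisfy $\epsilon_2=0$ and
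\begin{equation*}
    \epsilon_r(n+1)\leq\big(1-\tfrac2\ell\big)\epsilon_r(n)
    +\tfrac c\ell\,\epsilon_{r-1}(n)+O_r(\ell^{-2}).
\end{equation*}
Since $\sum_{t=0}^{n-1}(1-2/\ell)^{n-1-t}\lambda^t\leq\ell\lambda^n$,
induction on $r$ gives $\epsilon_r(n)=O_r(\lambda^n+1/\ell)$.

Let $n/\ell\to\infty$ and $n/\ell^2\to0$.
Then $\epsilon_r\to0$, and both $\lambda^{n+1}$ and $(\ell/(\ell+1))^n$ are asymptotic to $e^{-n/\ell}$.
Because $\Pb(n)\geq\E\,\chi_r(W_n/\ell)$,
the lower limit of $e^{n/\ell}\Pb(n)$ is at least $\frac32\phi(r)$ for every $r$.
By eq.~(\ref{Const}), its upper limit is at most $\frac32$.
Hence $\Pb(n)\sim\frac32e^{-n/\ell}$, and
\begin{equation*}
    \E\big[\chi_r(W_n/\ell)\mid\text{bulk}\big]\to\phi(r).
\end{equation*}
By the symmetry $w\leftrightarrow\ell-w$, this says that the $r$th moment of $W_n/\ell$
in the bulk tends to $1/(r+1)$.
These are the moments of the uniform distribution on $[0,1]$,
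and eq.~(\ref{Uniform}) follows.
\hfill$\square$

\end{document}
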